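\documentclass[12pt]{iopart}
\usepackage{iopams}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\it Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\eps}{\epsilon}

\begin{document}

\title[Excitable elements at strong coupling]{Collective oscillations of excitable elements at strong coupling: a sharp mean-field threshold at weak noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how strong a coupling is needed to destroy all collective oscillations of weakly noisy excitable cells. The setting is the mean-field map of the Rozenblit--Copelli automaton, with $\tau+1\geq4$ states and a probability $\eps$ of lingering in the last refractory state. With $L=\ln(1/\eps)$, we prove that for fixed $\tau$ and $\eps\to0$ the threshold is asymptotic to
\[
\sigma_*=\frac{(\tau-1)!}{4(\tau-1)^{\tau-1}}\,\frac{(\ln L)^{\tau-1}}{\eps^{\tau-1}L^{\tau}}\;.
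\]
At any fixed multiple of $\sigma_*$ larger than one, every orbit that is not absorbed converges to the incoherent state. At any fixed multiple smaller than one, the map has positive entropy and infinitely many almost perfectly synchronized periodic orbits. Windows of stable periodic oscillation occur at $(1-o(1))\sigma_*$ if $3\leq\tau\leq6$, and at a constant fraction of $\sigma_*$ for larger $\tau$. The incoherent state, in contrast, is linearly stable from a coupling of about $(\tau+1)L$ onwards. The upper end of bistability is thus exponentially large in its lower end.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Coupling can make a population of excitable elements oscillate although none of them would do so alone. Automata of the Greenberg--Hastings or susceptible-infected-recovered-susceptible (SIRS) type~\cite{GH} are among the simplest systems in which this happens, and they serve as models of both epidemics~\cite{Girvan} and neuronal networks~\cite{KC}. For a deterministic refractory period, their mean-field map goes back to Cooke et al.~\cite{Cooke} (see also~\cite{Stevic}). Girvan et al.~\cite{Girvan} located the onset of its oscillations and described them at strong coupling by formal asymptotics.

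Rozenblit and Copelli~\cite{RC} made the last refractory step probabilistic and found that strong coupling then {\em removes\/} the oscillations. At weak noise this happens with hysteresis. Linear stability gives the lower end of the bistable region. The upper end is a global phenomenon, which they obtained numerically for four-state units, leaving open whether bistability survives for longer refractory periods. Related behavior is known in continuous time. SIRS models with distributed delays show reentrance~\cite{GAG}, and bistability has been found numerically in epidemic models with delays~\cite{NG,SCC}. For neuronal populations structured by the time since the last spike, there are proofs of relaxation at strong connectivity~\cite{MQW} and constructions of periodic solutions~\cite{PPS,CPST}, under various assumptions on the firing rate. We know of no analytical result on the upper end of the bistable region of the automaton, nor of a proof that it is finite.

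This leads us to ask how much coupling it takes for a given small amount of noise to destroy {\em every\/} collective oscillation. We answer the question for the mean-field map, including the leading constant. The model and the results are stated in section~\ref{model}. Global stability above the threshold is proved in section~\ref{incoherent}, and chaotic and stable oscillations below it are constructed in section~\ref{oscillating}. Section~\ref{conclusions} discusses what remains open.

\section{\label{model}Model}

\subsection{Mean-field map}

Each unit is quiescent (state $0$), excited (state $1$) or refractory (states $2,\ldots,\tau$), where $\tau\geq3$ is fixed. The transitions $1\to2\to\cdots\to\tau$ take one step each, and $\tau\to0$ has probability $p=1-\eps\in(0,1)$ per step. On a complete graph of $N$ units, each excited unit activates each quiescent one with probability $\sigma/N$. For $N\to\infty$ the fractions $P_t(s)$ obey~\cite{RC}
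\begin{eqnarray}
P_{t+1}(1)&=&\phi(\sigma P_t(1))\,P_t(0)\;,\qquad \phi(z)\equiv1-e^{-z}\;,\nonumber\\
P_{t+1}(s)&=&P_t(s-1)\qquad(2\leq s\leq\tau-1)\;,\label{map}\\
P_{t+1}(\tau)&=&P_t(\tau-1)+\eps P_t(\tau)\;,\nonumber
\end{eqnarray}
with $\sum_sP_t(s)=1$. This defines a map $F$ of the simplex. We write
\[
d=\tau-1\;,\qquad n=\tau+1\;,\qquad L=\ln(1/\eps)\;,\qquad\lambda=\sigma\eps^d\;,
\]
and use the scaled variables $z_t=\sigma P_t(1)$, $S_t=\sigma P_t(0)$ and $R_t=\sigma P_t(\tau)$. Then $\sigma P_t(s)=z_{t+1-s}$ for $1\leq s\leq d$ (at $t=0$ this is a convention), and
\begin{eqnarray}
z_{t+1}=\phi(z_t)S_t\;,\quad S_{t+1}=e^{-z_t}S_t+pR_t\;,\quad R_t=z_{t-d}+\eps R_{t-1}\;,\label{scaled}\\
\sigma=S_t+z_t+\cdots+z_{t-d}+\eps R_{t-1}\;.\label{mass}
\end{eqnarray}
We will use $\frac12\min(z,1)\leq z/(1+z)\leq\phi(z)\leq z$ without comment.

For $\sigma>1$ there is a unique active fixed point $\vec P^*$, the incoherent state, because the right-hand side of
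\begin{equation}
\label{fixed}
\sigma=z^*\left[d+1/p+1/\phi(z^*)\right]
\end{equation}
increases from $1$ to $\infty$. An orbit is {\em live\/} if $P_0(0)P_0(1)>0$. Live orbits have $z_t>0$ forever, and all others have $z_t=0$ for $t\geq1$. An orbit {\em oscillates\/} if $z_t$ has no limit. Synchronization is measured by the order parameter of~\cite{RC},
\[
q=\sqrt{\langle|Z|^2\rangle_t-|\langle Z\rangle_t|^2}\leq1\;,\qquad Z(t)=\sum_sP_t(s)e^{2\pi is/n}\;.
\]

\subsection{Critical couplings}

Three couplings describe the return to incoherence. They are the suprema of the values of $\sigma$ at which
\begin{itemize}
\item $\vec P^*$ is not linearly stable ($\sigma_1^c$);
\item a nonempty open set of initial conditions oscillates ($\sigma_2^c$);
\item some orbit oscillates ($\sigma_3^c$).
\end{itemize}
In~\cite{RC}, $\sigma_2^c$ is measured by slowly increasing $\sigma$. The definition above does not depend on a protocol, and a particular sweep may lose the oscillation earlier. Our main result involves the scale
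\begin{equation}
\label{star}
\sigma_*=\frac{d!}{4LK_0^d\,\eps^d}\;,\qquad K_0=\frac{dL}{\ln L}\;.
\end{equation}

\begin{theorem}
\label{main}
Fix $\tau\geq3$ and $0<\delta<1/2$. For all sufficiently small $\eps>0$, the map~\eref{map} has the following properties.
\begin{enumerate}
\item[(a)] If $\sigma\geq(1+\delta)\sigma_*$, every live orbit converges to $\vec P^*$.
\item[(b)] If $\delta\sigma_*\leq\sigma\leq(1-\delta)\sigma_*$, the map has positive topological entropy and infinitely many periodic orbits with $q>1-\delta$.
\item[(c)] Let $c_\tau=1$ for $\tau\leq6$ and $c_\tau=4(\tau-1)/\tau^2$ for $\tau\geq7$. On some nonempty open interval of couplings with $|\sigma/\sigma_*-c_\tau|<\delta$, there is an asymptotically stable periodic orbit with $q>1-\delta$.
\end{enumerate}
Hence, as $\eps\to0$, $\sigma_3^c\sim\sigma_*$ and $(c_\tau-o(1))\sigma_*\leq\sigma_2^c\leq(1+o(1))\sigma_*$.
\end{theorem}

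For the four-state units studied in~\cite{RC}, this reads
\[
\sigma_2^c\sim\sigma_3^c\sim\frac{(\ln L)^2}{8\,\eps^2L^3}\qquad(\tau=3)\;.
\]
The second result gives the lower end of bistability, shows that bistability occupies a long interval, and treats noise that is not weak.

\begin{theorem}
\label{second}
Fix $\tau\geq3$.
\begin{enumerate}
\item[(a)] As $\eps\to0$, $\sigma_1^c=n\left[L+\ln L+\ln\left(1+2\cos\frac{2\pi}{n}\right)\right]+o(1)$.
\item[(b)] For small $\eps$ and every $\sigma$ with $\sigma_1^c<\sigma\leq1/(\eps L^4)$, the stable point $\vec P^*$ coexists with a nonempty open set of oscillating initial conditions.
\item[(c)] For every $p\in(0,1)$, all live orbits converge to $\vec P^*$ if $\sigma$ is large enough.
\end{enumerate}
\end{theorem}

\subsection{\label{mechanism}Mechanism}

The following heuristic picture motivates the proofs. It is convenient to measure the coupling by
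\begin{equation}
\label{kappa}
\kappa=\frac{\sigma}{4\sigma_*}=\frac{L\lambda K_0^d}{d!}\;.
\end{equation}
At strong coupling most units fire every $n$ steps, so they form $n$ cohorts. Suppose that one cohort holds almost all of them. It is triggered by the cohort firing one step earlier, the {\em precursor}, of scaled size $b$. The precursor is triggered in turn by the {\em gap}, of scaled size $a$.

Two processes compete. The gap fires $d$ steps after the main cohort, so in $k$ cycles noise adds about $\lambda k^d/d!$ to it. Meanwhile, $b$ is multiplied by $\phi(a)$ in each cycle. When the precursor runs out, the main cohort is held back one step and the old precursor becomes the new gap.

If $a=r/L$ initially, this takes about $K_0$ cycles, after which $a\simeq(r+\kappa)/L$. However, once $b<L$, the probability $e^{-b}$ that a unit of the main cohort misses its turn exceeds $\eps$, and these latecomers soon flood the gap. There is time for only two multiplications by $\phi(a)$ starting from $b\simeq L$. At best, therefore, the new gap has $r'=(r+\kappa)^2$. This recursion has bounded positive orbits only if $\kappa\leq1/4$, that is, $\sigma\leq\sigma_*$.

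\section{\label{incoherent}Incoherent phase}

\subsection{Linear stability}

Let $g=z^*/(e^{z^*}-1)$. Inserting a perturbation proportional to $\xi^t$ in~\eref{scaled} and~\eref{mass} gives
\[
\xi=g-\phi(z^*)\left[\sum_{j=0}^{d-1}\xi^{-j}+\frac{\xi^{-d}}{1-\eps/\xi}\right].
\]
As $\eps\to0$ and $z^*\to\infty$, the $\tau$ eigenvalues tend to the simple roots $e^{i\theta}$ of $1+\xi+\cdots+\xi^\tau$. Since $1/\phi(z^*)=1+g/z^*$, near these roots the equation becomes
\[
1-\xi^{-n}=(1-\xi^{-1})(g\xi^{-1}-\eps\xi^{-n})+o(g+\eps)\;.
\]
Its real part is
\[
n\ln|\xi|=(1-\cos\theta)\left[g(1+2\cos\theta)-\eps\right]+o(g+\eps)\;.
\]
The largest value of $1+2\cos\theta$ is $\chi=1+2\cos(2\pi/n)\geq1$. Thus $\vec P^*$ is linearly stable if $g\chi/\eps$ stays below a constant less than one, and unstable if it stays above a constant greater than one.

Now $g$ decreases with $z^*$. At $z^*=L+\ln L+\ln\chi+x$ with $x$ fixed, we have $g\chi/\eps\to e^{-x}$, and~\eref{fixed} gives $\sigma=nz^*+o(1)$. This proves theorem~\ref{second}(a).

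\subsection{Extreme values of the activity}

Let $Y_t=pR_{t-2}$. From~\eref{scaled},
\begin{equation}
\label{key}
z_t\geq\phi(z_{t-1})Y_t\geq p\,\phi(z_{t-1})\sum_{j\geq0}\eps^jz_{t-n-j}\;,
\end{equation}
where the sum runs over the times that belong to the orbit.

\begin{lemma}
\label{bursts}
There is a constant $C$, depending only on $\tau$ and a positive lower bound for $p$, with the following property. If $\sigma\geq C$, every live orbit eventually satisfies $z_t\geq\sigma^{-C}$ at all times, and $z_t\geq\sigma/C$ at least once in any $C$ consecutive steps.
\end{lemma}

\begin{proof}
By~\eref{mass}, $S_t+z_t+\cdots+z_{t-d}\geq p\sigma$. If $z_{t-d},\ldots,z_t<1$, it follows that $z_{t+1}\geq\sigma^{1/2}z_t$. Hence $z_s\geq1$ for arbitrarily large $s$.

At such a time, $z_{t+1}\leq\sigma z_t$ implies $z_{s-j}\geq\sigma^{-j}$. So~\eref{key} gives $z_{s+i}\geq p\phi(z_{s+i-1})\sigma^{-n}$ for $1\leq i\leq n$, and these $n$ values are at least $\sigma^{-C}$. If they are all below $1$, the activity then grows by a factor of at least $\sigma^{1/2}$ per step until it reaches $1$. This proves the lower bound and shows that the times with $z_s\geq1$ have bounded gaps. At each of them $z_{s+1}\geq S_s/2$, so one of $z_{s-d},\ldots,z_{s+1}$ is at least $p\sigma/(2n)$.
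\end{proof}

Let $\Omega$ be the set of limit points of a live orbit. It is compact and $F(\Omega)=\Omega$. Each of its points therefore lies on an orbit in $\Omega$ defined for all $t\in\mathbb Z$. On these orbits lemma~\ref{bursts} holds at all times, and $Y_t=p\sum_{j\geq0}\eps^jz_{t-n-j}$. Let $\mu>0$ and $M$ be the minimum and maximum of $z$ on $\Omega$. We compare them using conservation of mass. Extrema on limiting orbits were used in a similar way, in continuous time, in~\cite{CPST}.

\begin{lemma}
\label{flat}
If $\mu>\ln(15\sigma\eps^{-\tau})$, then $\Omega=\{\vec P^*\}$.
\end{lemma}

\begin{proof}
Let $V_t=e^{-z_{t-1}}S_{t-1}=z_t/(e^{z_{t-1}}-1)$. Then $z_t+V_t=S_{t-1}=Y_t+V_{t-1}$, and~\eref{mass} becomes
\begin{equation}
\label{mass2}
\sigma-V_t=\sum_{j\geq0}\min(1,\eps^{j-\tau})\,z_{t-j}\;.
\end{equation}
The weights add up to $\bar\tau=\tau+1/p$. Comparing them with the weights in $Y_t$, we get
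\begin{eqnarray}
Y_t-\mu&\geq&p\eps^\tau(\sigma-V_{t-n}-\bar\tau\mu)\;,\label{lower}\\
M-Y_t&\geq&p\eps^\tau(\bar\tau M-\sigma+V_{t-n})\;.\label{upper}
\end{eqnarray}
Since $\mu\geq1$ and $M\leq\sigma$, any two values of $V$ differ by at most $W=5\sigma e^{-\mu}(M-\mu)$. Evaluate~\eref{lower} where $z_t=\mu$ and~\eref{upper} where $z_t=M$. Both left-hand sides are then at most $W$. Adding them and using $p\bar\tau\geq1$ gives $\eps^\tau(M-\mu)\leq3W$, which forces $M=\mu$.
\end{proof}

For fixed $p$, lemma~\ref{bursts} gives $Y_t\geq c\sigma$ with $c=c(\tau,p)>0$. Then $\mu\geq c\sigma\mu/(1+\mu)$ by~\eref{key}, so $\mu\geq c\sigma-1$. Lemma~\ref{flat} now proves theorem~\ref{second}(c).

\subsection{Depth of the troughs}

In the rest of this section $\eps$ is small, and all estimates are uniform in $\sigma\geq\sigma_*$. We write $A\succeq B$ or $B\preceq A$ if $A\geq L^{-C}B$, with $C$ depending only on $\tau$. In particular $\lambda\succeq1$, that is, $\eps\succeq\sigma^{-1/d}$. The next lemma rules out the deep troughs that occur in the deterministic model~\cite{Girvan}.

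\begin{lemma}
\label{floor}
$\mu\succeq1$.
\end{lemma}

\begin{proof}
Start from a time $t$ with $z_t\succeq\sigma$. The units that fire at $t$ return to find the activity $z_{t+n-1}$. Suppose that it is below $1$. Let $m\geq1$ be least with $z_{t+n-1+m}\geq1$, and put $t'=t+n+m$. By lemma~\ref{bursts}, $m$ is bounded.

For $t+n-1\leq u<t'$ we have $S_u\geq e^{-m}pz_t\succeq\sigma$. Therefore
\[
z_{t'}\succeq\sigma\;,\qquad z_{t'-1}\succeq\sigma^mz_{t+n-1}\;.
\]
For $1\leq j\leq d$, the term $z_t$ in~\eref{key} gives $z_{t'+j}\succeq\phi(z_{t'+j-1})\sigma^{1-(m+j)/d}$. Hence $\phi(z_{t'+d})\succeq\sigma^{-E/d}$, where
\[
E=\sum_{j=1}^d\max(m+j-d,0)\leq md-(d-1)\;.
\]
Using~\eref{key} once more, and $d\geq2$,
\[
z_{t'+n-1}\geq p\phi(z_{t'+d})z_{t'-1}\succeq\sigma^{1/2}z_{t+n-1}\;.
\]
Since $z\geq\sigma^{-C}$, a bounded number of repetitions leads to a time $t$ with $z_t\succeq\sigma$ and $z_{t+n-1}\geq1$.

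For this $t$, \eref{key} gives successively $z_{t+n+j}\succeq\sigma\eps^j\succeq1$ for $0\leq j\leq d$. We have found $n$ consecutive values $z\succeq1$. By $z_u\geq p\phi(z_{u-1})z_{u-n}$, the bound extends to any bounded number of further steps. The construction can start within a bounded distance of any time $t_0$, and it takes a bounded time. So $z_{t_0+T}\succeq1$ for a fixed $T$ and every $t_0$.
\end{proof}

\subsection{Global stability}

We can now prove theorem~\ref{main}(a). Suppose that $\kappa\geq(1+\delta)/4$ and $\Omega\neq\{\vec P^*\}$. Take an orbit in $\Omega$ with $z_0=\mu$. We will show that its past follows the picture of section~\ref{mechanism}. Define
\[
a_k=z_{kn-1}\;,\qquad b_k=z_{kn}\;,\qquad x_{k,j}=z_{kn+1+j}\quad(0\leq j\leq d)\;,
\]
so that $b_0=\mu$ and $x_{k-1,d}=a_k$.

{\em The minimum is preceded by a gap.} By lemma~\ref{flat}, $\mu=o(\sigma)$. Inequality~\eref{lower} did not use the hypothesis of that lemma. Together with $V_{-n}\leq e^{-\mu}\sigma$, it gives $Y_0-\mu\geq\lambda\eps\mu/[2(1+\mu)]$. On the other hand $\mu\geq\phi(a_0)Y_0$, so
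\[
e^{a_0}-1\leq\frac{\mu}{Y_0-\mu}\leq\frac{2(1+a_0)}{\lambda\eps}\;.
\]
Since $\lambda\succeq1$, we conclude that $\mu\leq a_0\leq2L$.

{\em One cycle backwards.} Suppose that
\begin{equation}
\label{hyp}
a_k\leq3L\qquad\mbox{and}\qquad b_{k-2}\leq\sigma/L\;.
\end{equation}
Lemma~\ref{floor} and~\eref{key} give $a_k\succeq\eps^{d-i}x_{k-2,i}$. Hence
\begin{equation}
\label{tail}
x_{k-2,i}\preceq\eps^{1-d}\preceq\eps\sigma\qquad(1\leq i\leq d)\;.
\end{equation}
Apply~\eref{mass2} at the time $t$ of $x_{k-2,d}$, where $V_t\leq z_t/\mu\preceq\eps\sigma$. Only one term can be large, and we obtain
\begin{equation}
\label{cohort}
x_{k-2,0}\geq(1-2/L)\sigma\;.
\end{equation}
By~\eref{key}, $x_{k-1,j}\succeq\sigma\eps^j\succeq1/\eps$ for $0\leq j<d$, so $\phi(x_{k-1,j})\geq p$. Using~\eref{key} again,
\begin{equation}
\label{fill}
x_{k-1,j}\geq p^2\sum_{i=0}^j\eps^{j-i}x_{k-2,i}\qquad(1\leq j\leq d)\;.
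\end{equation}
In particular $a_{k-1}\leq a_k/p^2$.

{\em Many cycles backwards.} Call an integer $J\in[0,2L^3]$ admissible if
\[
\mu\,[p\phi(\mu)]^{-J-2}\leq\sigma/L\;.
\]
By lemma~\ref{floor}, $J=0$ is admissible. Since $b_k\geq p\phi(\mu)b_{k-1}$ and $p^{2J}=1-o(1)$, induction shows that~\eref{hyp} holds for $-J\leq k\leq0$ whenever $J$ is admissible.

Iterate~\eref{fill} forwards from the cycle $-J-2$, using~\eref{cohort} in each cycle and $x_{-J-2,d}\geq\mu$. The recursion $y_{l,j}=\sum_{i\leq j}y_{l-1,i}$, with $y_{l,0}=1$ and $y_{0,j}=0$ for $j\geq1$, has the solution $y_{l,d}={l+d-1\choose d}\geq l^d/d!$. Taking $l=J$ and $l=J+1$ gives
\begin{equation}
\label{gap}
\min(a_{-1},a_0)\geq(1-o(1))\left(\mu+\lambda J^d/d!\right).
\end{equation}

{\em Two cycles before the minimum, the precursor is still large.} By~\eref{cohort}, $S_{-2n}\geq x_{-2,0}\geq\sigma/2$. The units that fail to fire with the main cohort contribute
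\[
x_{-2,1}\geq\phi(\sigma/2)\,e^{-b_{-2}}\sigma/2\;.
\]
Comparison with~\eref{tail} gives $b_{-2}\geq L-O(\ln L)$. Since $\mu=b_0\geq p^2\phi(a_0)\phi(a_{-1})b_{-2}$ and $\phi$ is concave, every admissible $J$ satisfies
\begin{equation}
\label{closed}
\mu\geq(1-o(1))\,L\left[\phi\left(\mu+\lambda J^d/d!\right)\right]^2.
\end{equation}

{\em The contradiction.} If $\mu\geq L/2$, then $J=\lceil L^3\rceil$ is admissible. As $\lambda\geq L^{-d-1}$, \eref{gap} contradicts $a_0\leq2L$. So $\mu<L/2$. With $J=0$, \eref{closed} gives $\mu+2+1/\mu\geq(1-o(1))L$, whence $\mu\leq3/L$.

By lemma~\ref{floor}, $J=\lfloor cK_0\rfloor$ is admissible for some constant $c>0$. Then~\eref{closed} and~\eref{kappa} give $\mu\geq c'/L$ with a constant $c'>0$. Thus $-\ln[p\phi(\mu)]=\ln L+O(1)$. Since $\ln\sigma\geq dL-O(\ln L)$, there is an admissible $J=(1-o(1))K_0$. For $r=L\mu$, \eref{closed} finally yields
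\[
r\geq(1-o(1))\left(r+\frac{1+\delta}{4}\right)^2\geq(1-o(1))(1+\delta)\,r\;,
\]
which is impossible. This proves theorem~\ref{main}(a).

\section{\label{oscillating}Oscillating phase}

In this section $\kappa$ lies in a fixed compact subset of $(0,\infty)$, so that $L^{-d-1}\leq\lambda\leq L^{-2}$ for small $\eps$. Constants may depend on $\tau$ and on the compact sets in use, and the estimates are uniform on those sets.

\subsection{One cycle}

We observe the system when the main cohort is about to fire. Put
\[
b=\sigma P(1)\;,\qquad a=\sigma P(2)\;,\qquad u_j=\eps^{-j}P(n-j)\quad(1\leq j\leq d)\;.
\]
Note that $a=\lambda u_d$. As coordinates we take $(\ln b,La,u_1,\ldots,u_{d-1})$. We write $A\doteq B$ if $A-B$ and its first derivatives in these coordinates are bounded by $\eps$ times a fixed power of $L$.

\begin{lemma}
\label{cycle}
Fix $C$. Suppose that $b,La,u_1\geq1/C$, $b\leq\sigma/2$, $La\leq C$ and $0\leq u_j\leq L^C$. Then $P(0)\doteq1-b/\sigma$, and the image under $F^n$ satisfies
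\begin{eqnarray*}
u_1'&\doteq&u_1+1-b/\sigma+pP(0)e^{L-b}\;,\\
u_j'&\doteq&u_1+\cdots+u_j\qquad(2\leq j\leq d)\;,\\
\ln b'&\doteq&\ln b+\ln\phi(a')\;.
\end{eqnarray*}
\end{lemma}

\begin{proof}
Normalization gives $P(0)=1-b/\sigma-\sum_j\eps^ju_j$. Starting at time $0$, we have exactly
\[
R_{j-1}=\sigma\eps^j(u_1+\cdots+u_j)\quad(1\leq j\leq d)\;,\qquad R_d=b+\eps R_{d-1}\;.
\]
Now $z_1=\phi(b)S_0$ is of order $\sigma$, and $z_{j+1}\geq\phi(z_j)pR_{j-1}$. By induction $z_1,\ldots,z_d\geq\eps^{-1/2}$. Derivatives over $n$ steps are bounded by a power of $\sigma$. The factors $e^{-z_1},\ldots,e^{-z_d}$ and their derivatives are therefore smaller than any power of $\eps$, and we may drop them. This leaves
\begin{eqnarray*}
z_2=pR_0+e^{-b}S_0\;,\qquad z_{j+1}=pR_{j-1}\quad(2\leq j\leq d)\;,\\
z_n=\phi(z_{d+1})pR_d\;,\qquad R_n=z_2+\eps z_1+\eps^2R_d\;.
\end{eqnarray*}
The formulas follow from $u_1'=R_n/(\sigma\eps)$, $u_j'=z_{j+1}/(\sigma\eps^j)$ for $j\geq2$, $a'=z_{d+1}$ and $b'=z_n$.
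\end{proof}

Let $f$ be the map obtained from lemma~\ref{cycle} by omitting the errors and the term with $e^{L-b}$. It preserves the set $\{b\leq\sigma,\ La\geq1/C,\ u_j\geq0\}$, which is convex in our coordinates. On this set its first and second derivatives are bounded independently of $\eps$.

\subsection{Return map}

The states reached just after the main cohort has been held back will have the form $\Xi(r,v,y)$, defined by
\begin{eqnarray*}
a=r/L\;,\qquad b=\sigma\phi(v)\phi(a)\exp(\eps^{1/2}y_1)\;,\\
u_1=e^{-v}\;,\qquad u_j=\eps^{1/2}y_j\quad(2\leq j<d)\;.
\end{eqnarray*}
Here $r$ and $v$ lie in compact subsets of $(0,\infty)$, and $y\in\mathcal Y=[-1,1]\times[0,1]^{d-2}$. Let $K=(1+o(1))K_0$ be an integer, and let $a_k,b_k,u_{k,j}$ now denote the components of $f^k\Xi(r,v,0)$, for $k\leq K+1$. We write $\nabla$ for the gradient in $(\ln r,\ln v)$.

Since $u_{k,1}\leq k+1$, we have $a_k\leq r/L+O(\lambda K^d)\leq C/L$, and hence $b_k/\sigma\leq(C/L)^{k+1}$. Also $|\nabla\ln b_k|\leq C^{k+1}$, by the bound on the derivative of $f$. It follows that $u_{k,1}=e^{-v}+k+O(1/L)$, where the error also has gradient $O(1/L)$. Solving the linear recursion for $u_2,\ldots,u_d$ gives
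\[
a_k=\frac rL+\lambda{k+d-2\choose d}+\lambda\left[e^{-v}+O(1/L)\right]{k+d-2\choose d-1}\;,
\]
with the same control of the error. With $x=k/K$, \eref{kappa} yields
\begin{eqnarray}
La_k=r+\kappa x^d+o(1)\;,\label{ak}\\
\nabla\ln\phi(a_k)=\left(\frac{r}{r+\kappa x^d}+o(1),\ -\frac1K\left[\frac{ve^{-v}\kappa d\,x^{d-1}}{r+\kappa x^d}+o(1)\right]\right).\label{dak}
\end{eqnarray}

Let $w=b_{K-1}$ and $G=\ln w=\ln[\sigma\phi(v)]+\sum_{k<K}\ln\phi(a_k)$. Passing to Riemann sums,
\begin{eqnarray}
G=\ln\sigma-K\ln L+K\left[\Lambda(r,\kappa)+o(1)\right],\label{G}\\
\nabla G=\left(K[I+o(1)],\ \Gamma+o(1)\right),\label{dG}
\end{eqnarray}
where
\begin{eqnarray*}
\Lambda(r,\kappa)=\int_0^1\ln(r+\kappa x^d)\,\rmd x\;,\qquad I=\int_0^1\frac{r\,\rmd x}{r+\kappa x^d}\;,\\
\Gamma=\frac{v}{e^v-1}+ve^{-v}\ln\beta\;,\qquad\beta=\frac{r}{r+\kappa}\;.
\end{eqnarray*}
Define the planar map $\Pi_K:(r,v)\mapsto(r',v')$ by
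\begin{equation}
\label{Pi}
v'=w\,\phi(a_K)\;,\qquad r'=Lv'\,\phi\left(a_{K+1}+\lambda e^{L-w}\right).
\end{equation}
We use it only where
\begin{equation}
\label{domain}
\omega\equiv w/L\leq C\qquad\mbox{and}\qquad\zeta\equiv L^2\lambda e^{L-w}\leq C\;.
\end{equation}
The second condition implies $w\geq L-O(\ln L)$.

\begin{lemma}
\label{return}
Under~\eref{domain} and for $y\in\mathcal Y$, the map $\Xi^{-1}F^{(K+1)n+1}\Xi$ differs from $(r,v,y)\mapsto(\Pi_K(r,v),0)$ by $O(\eps^{1/3})$, together with its first derivatives. Its $y$ component lies in $\mathcal Y$. Moreover,
\begin{equation}
\label{limit}
r'=\omega(r+\kappa)^2+o(1)\;,\qquad v'=\omega(r+\kappa)+o(1)\;.
\end{equation}
The Jacobian $A$ of $\Pi_K$ in the coordinates $(\ln r,\ln v)$ satisfies
\begin{equation}
\label{jac}
\frac AK=I\left(\begin{array}{cc}1-h&0\\1&0\end{array}\right)+o(1)\;,\qquad\det A=(1+h)D+o(1)\;,
\end{equation}
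where $h=\omega\zeta/(r+\kappa)$ and $D=\beta\Gamma+d\,ve^{-v}(1-\beta)I$.
\end{lemma}

\begin{proof}
For $k\leq K-2$ we have $b_k\geq L^2/C$, so $F^n\doteq f$ near $f^k\Xi(r,v,0)$. The initial discrepancy due to $y$ is $O(\eps^{1/2})$, together with its derivatives. Because $f$ has bounded first and second derivatives, $K$ cycles amplify the errors in values and in first derivatives by at most $C^K=\eps^{-o(1)}$. By induction, the true orbit remains in the domain of lemma~\ref{cycle}. After $K-1$ cycles it is within $\eps^{1/2-o(1)}$ of $f^{K-1}\Xi(r,v,0)$, together with first derivatives.

In the next cycle, $u_1$ receives the additional term $pP(0)e^{L-b}\doteq e^{L-b}$, with $b$ close to $w$. This term is bounded by a power of $L$. It does not affect $a$ until the following cycle, when it adds $\lambda e^{L-w}$ to $a_{K+1}$, as in~\eref{Pi}.

That last cycle starts with $b$ close to $w\phi(a_K)$, which is of order one. By lemma~\ref{cycle} it ends with $P'(\tau)=\eps u_1'\doteq e^{-b}$ and $P'(0)\doteq\phi(b)$, while $u_2',\ldots,u_d'$ are bounded by a power of $L$. One more application of $F$ gives exactly
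\begin{eqnarray*}
\hat a=b'\;,\qquad\hat b=\sigma P'(0)\phi(b')\;,\\
\hat u_1=\eps(u_1'+u_2')\;,\qquad\hat u_j=\eps u_{j+1}'\quad(2\leq j<d)\;.
\end{eqnarray*}
This is the state $\Xi(\hat r,\hat v,\hat y)$ with $\hat r\doteq Lb\phi(a')$, $\hat v\doteq b$ and $\eps^{1/2}\hat y\doteq0$. Also $\hat y_j\geq0$ for $j\geq2$. The leading terms in these last steps have first and second derivatives bounded by powers of $L$, so the first two assertions follow.

Equation~\eref{limit} follows from~\eref{ak}, because $\lambda e^{L-w}=O(L^{-2})$. Differentiating~\eref{Pi},
\[
\nabla\ln v'=\nabla G+e_1\;,\qquad\nabla\ln r'-\nabla\ln v'=e_2-\tilde h\nabla G\;,
\]
where $\tilde h=h+o(1)$ is a scalar. By~\eref{dak}, both $e_1$ and $e_2$ have the form
\[
\left(\beta+o(1),\ -[d\,ve^{-v}(1-\beta)+o(1)]/K\right).
\]
With~\eref{dG} this gives the formula for $A/K$. Finally,
\[
\det A=\det(e_2,\nabla G)+\tilde h\det(e_1,\nabla G)+\det(e_2,e_1)\;.
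\]
The first two determinants are $D+o(1)$ and the third is $O(1/K)$.
\end{proof}

We call such a stretch of $(K+1)n+1$ steps a {\em passage}. In each of its first $K$ cycles, a fraction $1-o(1)$ of the units moves together through all $n$ states. Any periodic orbit made of passages therefore has $q=1-o(1)$.

\subsection{\label{chaos}Periodic orbits and chaos}

To join passages, we use $\omega$ as a coordinate in place of $r$. Given a label $\rho>0$ and a reference value $\kappa_0$, choose
\[
K=\left\lfloor\frac{dL}{\ln L-\Lambda(\rho,\kappa_0)}\right\rfloor.
\]
For $\kappa$ near $\kappa_0$, define $\rho(\kappa)$ by $\Lambda(\rho(\kappa),\kappa)=\Lambda(\rho,\kappa_0)$. Implicit differentiation gives
\begin{equation}
\label{slope}
-1<\rho'(\kappa)<0\;.
\end{equation}
Since $\ln\sigma=dL+O(\ln L)$, \eref{G} becomes $G/K=\Lambda(r,\kappa)-\Lambda(\rho,\kappa_0)+o(1)$. By~\eref{dG}, $G$ increases strictly with $r$. So for $\omega$ and $v$ in compact subsets of $(0,\infty)$, the equation $G=\ln(\omega L)$ has a unique solution $r$ near $\rho(\kappa)$. It is continuous in $(\omega,v,\kappa)$ and equals $\rho(\kappa)+o(1)$.

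Take a cyclic sequence of labels $\rho_1,\ldots,\rho_m$, and describe the start of passage $i$ by the unknowns $(\omega_i,v_i,y_i)$. By lemma~\ref{return}, passage $i$ ends where passage $i+1$ starts if
\begin{eqnarray}
\omega_i\left[\rho_i(\kappa)+\kappa\right]^2-\rho_{i+1}(\kappa)+o(1)=0\;,\label{m1}\\
v_{i+1}-\omega_i\left[\rho_i(\kappa)+\kappa\right]+o(1)=0\;,\label{m2}\\
y_{i+1}-\hat y_i=0\;.\label{m3}
\end{eqnarray}
Here $\hat y_i\in\mathcal Y$, and all terms are continuous in the unknowns. We solve this system with the Poincar\'e--Miranda theorem~\cite{Kulpa}: a continuous map from a box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if, for each $j$, its $j$th component is $\leq0$ on one of the two faces normal to the $j$th axis and $\geq0$ on the other.

Let $\delta/4\leq\kappa=\kappa_0\leq(1-\delta)/4$. Fix two distinct labels so close to $1/4$ that
\begin{equation}
\label{ratio}
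\rho_{i+1}/(\rho_i+\kappa)^2>1
\end{equation}
for every choice of $\rho_i$ and $\rho_{i+1}$ among them. Let $\omega_i$ range over a compact interval in $(1,\infty)$ whose interior contains all these ratios. Then $\zeta_i\to0$, so~\eref{domain} holds. Let $v_i$ range over a compact positive interval whose interior contains all the values $\omega_j(\rho_j+\kappa)$, and let $y_i\in\mathcal Y$.

Pair~\eref{m1} with $\omega_i$, \eref{m2} with $v_{i+1}$ and~\eref{m3} with $y_{i+1}$. The sign conditions hold for small $\eps$. This is uniform in $m$, because each equation involves only two adjacent passages. Each of the $2^m$ sequences of labels thus gives a periodic point.

If two sequences first differ at position $i$, their orbits start passage $i$ at the same time, with values of $r$ a fixed distance apart. If $T$ bounds the length of a passage, we have $2^m$ orbits that separate by a distance independent of $m$ within $mT$ steps. The topological entropy is therefore at least $(\ln2)/T>0$, and there are infinitely many periodic orbits. This proves theorem~\ref{main}(b).

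\subsection{Stable oscillations}

By~\eref{jac}, a passage expands strongly unless it is near the fold $h=1$. Sinks near the fold of an area-contracting return map are familiar from the theory of homoclinic tangencies~\cite{Newhouse}. Here a passage through the fold multiplies areas by about $2D$, and any other passage by about $D$. We therefore look for orbits that visit the fold only once per period.

For $0<v_0\leq1/2$, put $\kappa_0=v_0(1-v_0)$. The roots of $r=(r+\kappa_0)^2$ are $v_0^2$ and $(1-v_0)^2$. Let $D_0$ be the value of $D$ at $(r,v,\kappa)=(v_0^2,v_0,\kappa_0)$, where $\beta=v_0$. Since $1/(e^v-1)\geq e^{-v}/v$ and $1/v+\ln v>0$, we have $0<\Gamma<1$ at this point. Hence
\[
0<D_0<\tau v_0\;.
\]
So $D_0<1$ at $v_0=1/\tau$, which corresponds to $4\kappa_0=4(\tau-1)/\tau^2$.

At $v_0=1/2$ we have $I=\int_0^1(1+x^d)^{-1}\rmd x\leq1-1/(2d+2)$, because $1/(1+s)\leq1-s/2$ on $[0,1]$. For $d\leq5$ this gives $dI\leq55/12$, and
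\[
D_0=\frac14\left[\frac1{\sqrt e-1}-\frac{\ln2}{\sqrt e}+\frac{dI}{\sqrt e}\right]<0.281+0.152\times\frac{55}{12}<0.98\;.
\]
By continuity, for every $\tau\geq3$ we can fix $v_0<1/2$ with $D_0<1$ and $|4\kappa_0-c_\tau|<\delta/2$.

Choose $m\geq2$ with $3D_0^m<1$. For $\rho$ slightly above $v_0^2$, take the labels
\[
\rho_1=(\rho+\kappa_0)^2<\rho\;,\qquad\rho_2=\cdots=\rho_m=\rho\;.
\]
We now treat $\kappa$ as an unknown in a short interval around $\kappa_0$, keeping the integers $K_i$ fixed. Condition~\eref{ratio} holds for $i<m$, and we choose the ranges of $\omega_1,\ldots,\omega_{m-1}$ as before. In the last passage we use $\zeta_m$ as the unknown in place of $\omega_m$, with
\[
\frac12\leq\frac{\zeta_m}{\rho+\kappa_0}\leq\frac32\;.
\]
Then $\omega_m=1+o(1)$ and~\eref{domain} holds. The ranges of $v_i$ and $y_i$ are chosen as in section~\ref{chaos}.

For $i=m$, the left-hand side of~\eref{m1} tends to $[\rho_m(\kappa)+\kappa]^2-\rho_1(\kappa)$. This vanishes at $\kappa_0$ and is strictly increasing by~\eref{slope}, so we pair this equation with $\kappa$. With $\zeta_m$ we pair one more equation, stating that the product of the planar Jacobians has zero trace. Since $h_i\to0$ for $i<m$, \eref{jac} puts it in the form
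\[
\frac{\tr(A_m\cdots A_1)}{K_1\cdots K_m}=(1-h_m)\,I_1\cdots I_m+o(1)=0\;.
\]
If the interval of $\kappa$ is short, $h_m$ is near $1/2$ on one face and near $3/2$ on the other, and $h_m<2$ throughout. The Poincar\'e--Miranda theorem now gives a coupling and a periodic orbit for which the trace vanishes.

By~\eref{m1} and~\eref{m2}, all the triples $(r_i,v_i,\kappa)$ are as close to $(v_0^2,v_0,\kappa_0)$ as we wish, provided $\rho-v_0^2$, the interval of $\kappa$ and then $\eps$ are small enough. Hence
\[
\Delta\equiv\det(A_m\cdots A_1)=(1+h_m)\,D_1\cdots D_m+o(1)
\]
has modulus below a constant less than one. The entries of each $A_i$ are $O(K_0)$, so the errors $O(\eps^{1/3})$ of lemma~\ref{return} remain negligible over $m$ passages. The characteristic polynomial of the true Jacobian over the whole orbit is thus $\xi^{\tau-2}(\xi^2+\Delta)$, up to $o(1)$ in its coefficients. All its roots lie inside the unit circle. The orbit is asymptotically stable, and it persists on an open interval of $\sigma$. This proves theorem~\ref{main}(c).

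\section{\label{conclusions}Concluding remarks}

We have located, at weak noise, the largest coupling at which the mean-field map can oscillate. The two ends of bistability have different origins. The incoherent state becomes stable when the noise $\eps$ outweighs the exponentially small probability that a unit misses its turn, which gives $\sigma_1^c\sim(\tau+1)L$. An established oscillation can survive until units that are $\tau-1$ steps late become numerous enough to sustain the precursor, which gives $\sigma_2^c=\eps^{-(\tau-1)+o(1)}$. Eliminating $\eps$,
\[
\ln\sigma_2^c\sim\frac{\tau-1}{\tau+1}\,\sigma_1^c\;.
\]
In particular, the bistability reported in~\cite{RC} occurs in mean field for every $\tau\geq3$ when the noise is weak enough.

Some limitations should be kept in mind. Theorem~\ref{main} is asymptotic, and the expression for $K$ suggests relative corrections of order $1/\ln L$. The formula for $\sigma_*$ should therefore not be expected to fit data at $p=0.95$. The stable windows that we construct may be very narrow, so that a slow sweep need not reach them. We have not shown that oscillations exist at every coupling between $1/(\eps L^4)$ and $\delta\sigma_*$. For $\tau\geq7$ we have the leading constant of $\sigma_3^c$, but only the order of magnitude of $\sigma_2^c$.

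All the results take $N\to\infty$ first. In the orbits of section~\ref{oscillating} the gap contains about $N/(\sigma L)$ units, so a finite system can be expected to follow them only if $N\gg\sigma L$. This may help to explain why the hysteresis loops in~\cite{RC} depend strongly on $N$ at weak noise. It would be interesting to find the threshold when $N$ is a power of $1/\eps$.

\appendix

\section{A trapping region}

Here we prove theorem~\ref{second}(b). Let $\ell=\ln\sigma$, $\eta=\ell^{-2}$ and $\nu=\ell^{-4}$. In the stated range $\sigma$ is large and $\eps\sigma\leq\nu$. For a state, put
\[
b=\sigma P(1)\;,\quad a=\sigma P(2)\;,\quad T=\sigma\sum_{s=3}^{\tau}P(s)\;,\quad U=\sigma\sum_{s=2}^{\tau-1}P(s)\;.
\]
Let $\mathcal A$ be the set of states with positive components such that
\[
a\leq\frac18\leq b\;,\qquad T\leq\eta\left(2-\frac{\ln b}{\ell}\right),\qquad\left(b\geq3\ell\ \mbox{ or }\ U\leq\frac{2\eta}3\right).
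\]
It has nonempty interior, and the bound on $T$ lies between $\eta$ and $3\eta$. We show that an orbit starting in $\mathcal A$ at time $0$ returns to $\mathcal A$. Then $z_t\leq1/8$ infinitely often, and by lemma~\ref{bursts} the orbit oscillates.

From~\eref{scaled}, $S_j+z_j=S_{j-1}+pR_{j-1}$, and $R_{j-1}\leq\sigma P_0(n-j)+\nu$ for $1\leq j\leq\tau$. Hence, for $1\leq i\leq j\leq\tau$,
\begin{equation}
\label{budget}
S_j+\sum_{l=i+1}^jz_l\leq e^{-z_{i-1}}S_{i-1}+\sigma\sum_{l=i}^jP_0(n-l)+O(\nu)\;.
\end{equation}

Suppose first that $b\geq3\ell$. Then $e^{-z_0}S_0\leq\nu$. With $i=1$ and $z_d\leq S_{d-1}$, \eref{budget} gives $z_2+\cdots+z_d\leq T+O(\nu)$. It also gives $S_j\leq1/7$ for $1\leq j\leq d$, and $S_{d+1}\leq b+1$. So $z_{j+1}\leq z_j/7$ for $2\leq j\leq d$, and
\[
z_3+\cdots+z_{d+1}\leq z_2/6\leq2\eta/3\;,\qquad z_n\leq\eta(b+1)\leq b/e\;.
\]

Suppose instead that $b<3\ell$, so that $U\leq2\eta/3$. Then $z_1\geq\sigma/10$ and $e^{-z_1}S_1\leq\nu$. With $i=2$, \eref{budget} gives $S_j\leq1/7$ for $2\leq j\leq d$, and
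\[
z_3+\cdots+z_{d+1}\leq U+O(\nu)\;,\qquad z_n\leq\eta(3\ell+1)<1/8\;.
\]

In both cases,
\[
z_2\leq e^{-1/8}\sigma+1\;,\qquad\sum_{j=3}^{d+1}z_j\leq\frac{3\eta}4\;,\qquad\sum_{j=4}^{d+1}z_j\leq\frac{z_3}6\leq\frac\eta8\;.
\]
Let $t\geq n$ be the first time with $z_t\geq1/8$. For $n\leq u<t$, \eref{mass} gives $S_u\geq\sigma/10$, so $z_{u+1}\geq\sigma z_u/20$. Thus $t$ is finite. The state at time $t$ has $b'=z_t$, $a'=z_{t-1}\leq1/8$ and
\[
T'=z_{t-d}+\cdots+z_{t-2}+O(\nu)\;,\qquad U'=z_{t-d+1}+\cdots+z_{t-1}\;.
\]

If $t=n$, we are in the first case. Then $T'\leq T+O(\nu)\leq T+\eta/\ell$, $\ln b'\leq\ln b-1$ and $U'\leq2\eta/3$, so the state is in $\mathcal A$.

If $t>n$, then $z_u=O(1/\sigma)$ for $n\leq u\leq t-2$, so $T'\leq3\eta/4+O(\nu)\leq\eta$. If also $b'<3\ell$, then $z_{t-1}\leq60\ell/\sigma$ and $U'\leq\eta/8+O(\ell/\sigma)\leq2\eta/3$. The state is again in $\mathcal A$, which completes the proof.

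\end{document}
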